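# Graph-independent step sizes for preconditioned second-order convex splitting with extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The preconditioned BDF2–Adams–Bashforth algorithm with extrapolation of Shen and Sun converges when the explicit part of the energy has a globally Lipschitz gradient. The graph Ginzburg–Landau model, to which they apply it, violates this hypothesis. We ask whether one step size works for all graphs and all initial values in $[-1,1]$. The answer depends on the inner solver. With exact solves, or without extrapolation, an explicit step size works. With symmetric Gauss–Seidel sweeps, such a step size exists if and only if the extrapolation parameters are summable. With one damped Jacobi sweep and a constant parameter $\beta$, small steps give uniformly bounded and convergent iterates if and only if $\beta<1/3$. With $s$ damped sweeps, the admissible range of $\beta$ has length of order $1/s$. In the counterexamples, the iterates tend to infinity on an unweighted tree, however small the step size is.

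**MSC codes.** 65K10, 65F08, 65M12, 90C26.

## 1 Introduction

We consider the minimization of the graph Ginzburg–Landau energy [3]

$$
E(u)=\frac{\epsilon}{2}\sum_{i,j}w_{ij}(u_i-u_j)^2+\frac{\eta}{2}\sum_i\Lambda_i(u_i-\ell_i)^2+\frac1{4\epsilon}\sum_i(u_i^2-1)^2,\qquad u\in\mathbb R^N. \tag{1.1}
$$

Here $\epsilon,\eta>0$, $w_{ij}=w_{ji}\ge0$, $w_{ii}=0$, $\Lambda_i\ge 0$, and the labels satisfy $|\ell_i|\le1$. Let $H$ be the sum of the first two terms, and let $f(x)=x^3-x$ act componentwise. The algorithm BapDCA$_e$ of Shen and Sun [14] starts from $u^{-1}=u^0$, sets $y^n=u^n+\beta_n(u^n-u^{n-1})$ with $\beta_n\in[0,1]$, and solves

$$
\frac{3u^{n+1}-4u^n+u^{n-1}}{2\delta t}+M(u^{n+1}-y^n)+\nabla H(u^{n+1})+\frac{2f(u^n)-f(u^{n-1})}{\epsilon}=0. \tag{1.2}
$$

The matrix $M\succeq0$ represents a fixed number of sweeps of a linear solver started at $y^n$.

If $f$ were globally Lipschitz, the theory of [14] would give convergence under a step size condition involving only the Lipschitz constant. The graph, the preconditioner and the extrapolation would play no role. For the cubic $f$ one also needs a bound on $\|u^n\|_\infty$, and the bound supplied by the energy deteriorates as the graph grows. This raises the following question.

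> For which inner solvers and extrapolation parameters is there a step size with which (1.2) converges on every graph, from every $u^0\in[-1,1]^N$?

For the first-order scheme with exact solves, Luo and Bertozzi [12] obtained a graph-independent step size from a discrete maximum principle. Preconditioned first-order algorithms for (1.1) are studied in [15]. At second order, the Bolley–Crouzeix barrier [4] excludes an unconditional maximum principle for linear multistep methods. The maximum principles for BDF2 in [8, 11] need a step of order $h^2$, which on a graph corresponds to the inverse of the largest degree. Other approaches truncate the potential [13], modify the scheme [6], or use conditions that depend on the initial energy and the diffusion coefficient [10, 16]. To our knowledge, no graph-independent step size was known for (1.2), even for $M=0$.

Our results are collected in the following table. Uniform convergence and blow-up are made precise in Definition 1. We write

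$$
\beta^*(s)=\frac{2}{s+2+\sqrt{s^2+8s}},\qquad\text{so that}\quad \beta^*(1)=\frac13,\quad \beta^*(s)\sim\frac1s .
$$

| Inner solver | Uniformly convergent | Blows up for every step size |
|---|---|---|
| exact solve | always, with $\delta t\le\epsilon/20$ | never |
| $s$ symmetric Gauss–Seidel sweeps, or $2s$ Jacobi sweeps | $\sum\beta_n<\infty$ | $\sum\beta_n=\infty$ |
| one damped Jacobi sweep, $\beta_n\equiv\beta<1$ | $\beta<1/3$ | $\beta>1/3$ |
| $s$ damped Jacobi sweeps, $\beta_n\equiv\beta<1$ | $\beta\le c_*/s$ | $\beta>\beta^*(s)$ |

Here $c_*>0$ is an absolute constant. At $\beta=\beta^*(s)$ there is no graph-independent bound on the iterates. In particular, the value $\beta=1/3$ suggested in [14] is the first one that fails for one damped sweep. Every solver in the table has $M\succeq0$, so the Lipschitz theory does not distinguish between them. It is also notable that many damped sweeps tolerate less extrapolation than one, although the exact solve tolerates any amount.

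Several ideas come from earlier work. Invariant intervals of the cubic map that are larger than $[-1,1]$ were used by Li [9] for first-order schemes. Our kernel estimates, and the instability at $\beta^*(s)$, follow Thomée's theory of maximum-norm stability [17]. The number $1/3$ is familiar from the inertial proximal method for monotone operators in Hilbert space [2]. The sensitivity of momentum to nonreal spectrum is known for value iteration [1, 7]. Our iteration matrices have real spectrum, but on trees of high degree they act like shifts in the maximum norm.

Section 2 contains two estimates for convolution kernels. Section 3 formulates the algorithm and proves the convergence results. Section 4 constructs the counterexamples, and Section 5 concludes.

## 2 Preliminary

We write $\|\cdot\|$ for the Euclidean norm. For a power series $\Psi(\zeta)$, we denote by $\|\Psi\|_1$ the sum of the absolute values of its coefficients. The first lemma is a local limit theorem for signed kernels. It is of a classical type [17], and we include the proof because we need uniform constants.

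**Lemma 1.** *Fix $c,C>0$. Let $s\in\mathbb N$ and $\sigma\ge1$. Let $\rho,\Theta:\mathbb R\to\mathbb C$ be smooth, with $\rho e^{\Theta}$ of period $2\pi s$, $\rho(0)=1$, $\Theta(0)=0$ and $\Theta(-\theta)=\overline{\Theta(\theta)}$. Suppose that for $|\theta|\le\pi s$,*

$$
\operatorname{Re}\Theta\le-c\sigma^2\theta^2,\qquad |\Theta''|+|\Theta'''|\le C\sigma^2,\qquad |\rho|+|\rho'|+|\rho''|\le C.
$$

*Put $\mu=-\mathrm i\Theta'(0)\in\mathbb R$ and $a_n=\frac1{2\pi}\int_{-\pi s}^{\pi s}\rho e^{\Theta}e^{-\mathrm in\theta}\,d\theta$. Then*

$$
|a_n|\le \frac{C'\sigma}{\sigma^2+(n-\mu)^2}, \tag{2.1}
$$

*where $C'$ depends only on $c$ and $C$. Moreover, $\sum_n|a_n|\to1$ and $\sum_n|a_n-a_{n-1}|\to0$ as $\sigma\to\infty$, uniformly in $s,\rho,\Theta$.*

*Proof.* Let $\Phi=\rho e^{\Theta-\mathrm i\mu\theta}$. Since $|\Theta'-\mathrm i\mu|\le C\sigma^2|\theta|$, we have

$$
|\Phi|\le Ce^{-c\sigma^2\theta^2},\qquad |\Phi''|\le C''\sigma^2(1+\sigma^2\theta^2)e^{-c\sigma^2\theta^2}.
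$$

The first bound gives $|a_n|=O(1/\sigma)$. The second gives $(n-\mu)^2|a_n|=O(\sigma)$ after two integrations by parts, whose boundary terms cancel by periodicity. This proves (2.1).

Take any sequence of admissible data with $\sigma\to\infty$. Along a subsequence, $-\Theta''(0)/\sigma^2\to v\in[2c,C]$. By Taylor's formula, $\Phi(x/\sigma)\to e^{-vx^2/2}$ pointwise, with a Gaussian majorant on $|x|\le\pi s\sigma$. Hence the step function $A(t)=\sigma a_{\lfloor\mu+\sigma t\rfloor}$ converges pointwise to a Gaussian probability density. By (2.1) and dominated convergence, it converges in $L^1(\mathbb R)$. The two sums in the statement equal $\|A\|_{L^1}$ and $\|A-A(\cdot-1/\sigma)\|_{L^1}$, so they tend to $1$ and $0$. ∎

**Lemma 2.** *If $\mu_{k+1}-\mu_k\ge1$ for all $k\ge1$, then $\sum_{k\ge1}\sqrt k/(k+(t-\mu_k)^2)$ is bounded by an absolute constant for $t\in\mathbb R$.*

*Proof.* Let $k_0$ minimize $|t-\mu_k|$. Then $|t-\mu_k|\ge|k-k_0|/2$. The terms with $k_0/2\le k\le2k_0$ are $O(\sqrt{k_0}/(k_0+(k-k_0)^2))$, and the others are $O(k^{-3/2})$. Both groups have bounded sum. ∎

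## 3 Algorithm formulation and convergence analysis

### 3.1 The preconditioned algorithm on a graph

Set $\tau=\delta t/\epsilon$, $d^n=u^n-u^{n-1}$ and

$$
B^n=\tfrac43u^n-\tfrac13u^{n-1}-\tfrac{2\tau}3\big(2f(u^n)-f(u^{n-1})\big).
$$

Let $W_{ij}=\frac43\epsilon\,\delta t\,w_{ij}$ and $\Lambda_i'=\frac23\eta\,\delta t\,\Lambda_i$. Let $D$ be diagonal with $D_i=1+\sum_jW_{ij}+\Lambda_i'$, and put $T=D-W$. For $M=0$, equation (1.2) is the linear system $Tv=B^n+\Lambda'\ell$. Solving its $i$-th equation for $v_i$ gives the update

$$
v_i\leftarrow (Pv)_i+\kappa_iB_i^n+\lambda_i\ell_i,\qquad P=D^{-1}W,\quad \kappa_i=\frac1{D_i},\quad\lambda_i=\frac{\Lambda_i'}{D_i}. \tag{3.1}
$$

Its coefficients are nonnegative and sum to one. We write $K=\operatorname{diag}(\kappa_i)$ and $\lambda\ell=(\lambda_i\ell_i)_i$. We consider three kinds of sweeps.

- A *Jacobi sweep* performs all updates (3.1) simultaneously.
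- A *damped Jacobi sweep* averages the result of a Jacobi sweep with the old vector, so its preconditioner is $2D$.
- A *symmetric Gauss–Seidel (SGS) sweep* performs the updates in the order $1,\dots,N,N,\dots,1$.

The iterate $u^{n+1}$ is the result of $s$ sweeps started at $y^n$. If $G$ is the error propagation matrix of these sweeps, then (1.2) holds with $\frac23\delta t\,M=TG(I-G)^{-1}$. We call the solver *feasible* if $M\succeq0$. Damped Jacobi, SGS, and Jacobi with even $s$ are feasible, because in these cases $G$ is $T$-self-adjoint with spectrum in $[0,1)$; see [5]. The exact solve has $M=0$.

Since (3.1) is a convex combination, every solver satisfies

$$
\|u^{n+1}\|_\infty\le\max\{\|y^n\|_\infty,\|B^n\|_\infty,1\}. \tag{3.2}
$$

For the exact solve, the term $\|y^n\|_\infty$ can be omitted.

**Definition 1.** A *method* consists of an inner solver and a sequence $\{\beta_n\}$.

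- It is *uniformly convergent* if there is $\tau_0>0$ with the following property. For each $\tau\in(0,\tau_0]$ there is $R<\infty$ such that, for every energy (1.1), with $\delta t=\tau\epsilon$ and any $\|u^0\|_\infty\le1$, the iterates satisfy $\|u^n\|_\infty\le R$ and converge to a critical point of $E$.
- It *blows up* if, for all $\epsilon,\delta t>0$, there are a finite tree with unit weights and $\Lambda=0$, and a vector $u^0$ with $\|u^0\|_\infty\le1$, for which $\|u^n\|_\infty\to\infty$.

### 3.2 Energy estimate and an invariant cube

We work in the cube of radius

$$
R_\tau=\sqrt{\frac{13}{30\tau}} .
$$

This radius is small enough for an energy estimate. It is also large enough for the cubic term to compensate for the negative BDF2 coefficient.

**Proposition 1.** *Let the solver be feasible and $\tau\le1/20$. If $\|u^n\|_\infty\le R_\tau$ for $n\le k$, then*

$$
E(u^k)+\frac1{20\,\delta t}\sum_{n=1}^k\|d^n\|^2\le E(u^0). \tag{3.3}
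$$

*If the bound holds for all $n$, then $u^n$ converges to a critical point of $E$.*

*Proof.* Let $V(u)=\frac\tau4\sum_iu_i^4$, $g^n=\nabla V(u^n)-\nabla V(u^{n-1})$ and $L=13/10$. On the cube, $V$ agrees with a convex function whose gradient is globally $L$-Lipschitz. Therefore

$$
V(u^n)-V(u^{n-1})\le\langle\nabla V(u^n),d^n\rangle-\frac{\|g^n\|^2}{2L},\qquad 0\le\langle g^n,d^n\rangle-\frac{\|g^n\|^2}{L}.
$$

Up to a constant, $\delta t\,E=\delta t\,H+V-\frac\tau2\|\cdot\|^2$. Adding the two inequalities and using the convexity of $H$, we obtain

$$
\delta t\,\big(E(u^n)-E(u^{n-1})\big)\le\delta t\langle\nabla E(u^n),d^n\rangle+\frac\tau2\|d^n\|^2+\langle g^n,d^n\rangle-\frac{3}{2L}\|g^n\|^2 .
$$

By (1.2),

$$
\delta t\,\nabla E(u^n)=-\tfrac32d^n+\tfrac12d^{n-1}-\delta t\,M(d^n-\beta_{n-1}d^{n-1})+g^n-g^{n-1}-\tau(d^n-d^{n-1}). \tag{3.4}
$$

We insert (3.4) and sum over $1\le n\le k$, noting that $d^0=g^0=0$. Put $X=\sum\|d^n\|^2$ and $Y=\sum\langle d^n,d^{n-1}\rangle$, so that $|Y|\le X$. The terms containing $M$ have a nonpositive sum by the Cauchy–Schwarz inequality. With $d^{k+1}$ replaced by zero, the terms containing $g$ add up to

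$$
\sum_{n=1}^k\Big(\langle g^n,2d^n-d^{n+1}\rangle-\frac3{2L}\|g^n\|^2\Big)\le\frac L6\sum_{n=1}^k\|2d^n-d^{n+1}\|^2\le\frac L6(5X-4Y).
$$

Consequently,

$$
\delta t\,\big(E(u^k)-E(u^0)\big)\le-\Big(\frac5{12}+\frac\tau2\Big)X-\Big(\frac{11}{30}-\tau\Big)Y\le-\frac X{20},
$$

which is (3.3).

If (3.3) holds for all $k$, then $d^n\to0$, and $\nabla E(u^n)\to0$ by (3.4). The accumulation points of the bounded sequence $u^n$ therefore form a connected set of critical points. The equation $\nabla E(u)=0$ expresses each $u_i^3$ as an affine function of $u$. The corresponding quotient of the polynomial ring is thus spanned by the monomials with all exponents at most two, so the critical set is finite. Hence there is only one accumulation point. ∎

**Lemma 3.** *If $\|u^n\|_\infty,\|u^{n-1}\|_\infty\le R_\tau$, then $\|B^n\|_\infty\le\varrho(\tau)R_\tau$, where*

$$
\varrho(\tau)=\frac{2}{9\sqrt{1.3}}\Big(4(1+\tau)^{3/2}+\frac{(1+2\tau)^{3/2}}{\sqrt2}\Big).
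$$

*The function $\varrho$ is increasing, with $\varrho(0)<0.92$ and $\varrho(1/20)<0.998$.*

*Proof.* For $p,q>0$ and $x^2\le4p/(3q)$ we have $|px-qx^3|\le\frac23p^{3/2}(3q)^{-1/2}$. Each component of $B^n$ has the form

$$
\tfrac43\big((1+\tau)x-\tau x^3\big)-\tfrac13\big((1+2\tau)x'-2\tau x'^3\big),\qquad |x|,|x'|\le R_\tau .
$$

Since $R_\tau^2<2/(3\tau)$, the scalar inequality applies to both brackets. Adding the two bounds gives the claim. ∎

We also record a cruder estimate. If $1\le r\le R_\tau$, then $\frac53r+2\tau r^3\le3r$, and (3.2) gives

$$
\|u^n\|_\infty,\|u^{n-1}\|_\infty\le r\quad\Longrightarrow\quad\|u^{n+1}\|_\infty\le3r. \tag{3.5}
$$

**Theorem 1.** *Let the solver be feasible.*

*(i) If the solve is exact, or if $\beta_n\equiv0$, the method is uniformly convergent with $\tau_0=1/20$.*

*(ii) If $\sum_n\beta_n<\infty$, the method is uniformly convergent.*

*Proof.* By Proposition 1, it suffices to show that $\|u^n\|_\infty\le R_\tau$ for all $n$. In case (i), this follows by induction from (3.2) and Lemma 3.

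In case (ii), choose $n_1$ with $\prod_{n\ge n_1}(1+2\beta_n)\le1.05$. Let $\tau\le1/20$ be so small that $\varrho(\tau)\le0.93$ and $3^{n_1}\le0.93R_\tau$. By (3.5), $\|u^n\|_\infty\le0.93R_\tau$ for $n\le n_1$. For $n>n_1$, induction with (3.2) and Lemma 3 gives

$$
\|u^n\|_\infty\le0.93R_\tau\prod_{n_1\le k<n}(1+2\beta_k)\le R_\tau. \qquad ∎
$$

**Remark 1.** The weights in Theorem 1 are arbitrary. Part (i) therefore covers the unstabilized BDF2–Adams–Bashforth scheme for the Allen–Cahn equation with the standard finite difference Laplacian, in any dimension and with any mesh size.

**Remark 2.** On a fixed graph, every feasible method converges for small $\tau$. Indeed, $E(u)\le E(u^0)$ implies $\|u\|_\infty^2\le r^2:=1+2\sqrt{\epsilon E(u^0)}$. If $3r\le R_\tau$, we can apply (3.5) and (3.3) alternately to keep the iterates in the cube of radius $r$. This condition on $\tau$ depends on the graph through $E(u^0)$.

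### 3.3 One damped Jacobi sweep

In the rest of this section $\beta_n\equiv\beta$. We use the formal power series

$$
\hat u=\sum_{n\ge0}u^{n+1}\zeta^n,\qquad \phi_\beta(\zeta)=\zeta+\beta\zeta(1-\zeta).
$$

Since $u^{-1}=u^0$,

$$
\sum_{n\ge0}y^n\zeta^n=\phi_\beta\hat u+(1-\beta\zeta)u^0,\qquad\sum_{n\ge0}d^n\zeta^n=\zeta(1-\zeta)\hat u-\zeta u^0. \tag{3.6}
$$

For $\zeta=e^{\mathrm i\theta}$ and $t=1-\cos\theta$, direct calculation gives

$$
|\phi_\beta|^2=1+2\beta(1+\beta)t,\qquad\operatorname{Re}\phi_\beta=1-(1-3\beta)t-2\beta t^2. \tag{3.7}
$$

We will expand the iterates along the paths of a random walk on the graph. Each path carries a signed kernel in time. For $\beta<1/3$, the kernels of long paths are almost nonnegative, and this replaces the maximum principle.

**Theorem 2.** *The method with one damped Jacobi sweep and $0\le\beta<1/3$ is uniformly convergent. The bound $R$ can be chosen to depend only on $\beta$.*

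*Proof.* Let $R\ge3$, to be fixed below, and suppose that $\gamma:=\frac23\tau R^2\le1$. The function $h(x)=x-f(x)/R^2$ satisfies

$$
|h(x)|\le\frac{2R}{3\sqrt3}+\frac1R\le\frac R2\qquad\text{for }|x|\le R.
$$

Put $h^n=h(u^n)$ and $r^n=h^n-h^0-(1-\beta)(u^n-u^0)$. Then $r^{-1}=0$ and

$$
B^n=(1-\gamma)y^n+(\tfrac13-\beta)d^n+\gamma(h^n+r^n-r^{n-1}).
$$

We insert this into the sweep $2u^{n+1}=y^n+Py^n+KB^n+\lambda\ell$. Define

$$
Q=P+(1-\gamma)K,\qquad b_i=\beta+\kappa_i(\tfrac13-\beta)\in[\beta,\tfrac13],\qquad p_i=2-\phi_{b_i}.
$$

By (3.6), the sweep becomes

$$
p_i\hat u_i=\phi_\beta(Q\hat u)_i+g_i,\qquad
g_i=\gamma\kappa_i\sum_{n\ge0}\big(h_i^n+(1-\zeta)r_i^n\big)\zeta^n+\frac{\lambda_i\ell_i}{1-\zeta}+q_i. \tag{3.8}
$$

Here $q=(1-\beta\zeta)(I+Q)u^0-(\frac13-\beta)\zeta Ku^0$ has degree at most one, and its coefficients are bounded by $2$.

The matrix $Q$ is nonnegative, with row sums $1-\gamma\kappa_i-\lambda_i$. Let $i_1=i,i_2,\dots$ be the Markov chain with transition matrix $Q$, killed with the remaining probability. Iterating (3.8) gives

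$$
\hat u_i=\mathbb E\sum_k\Psi_k\,g_{i_k},\qquad\Psi_k=\frac{\phi_\beta^{\,k-1}}{p_{i_1}\cdots p_{i_k}}, \tag{3.9}
$$

where the sum runs over the lifetime of the chain. Each coefficient in (3.9) is a finite sum, because $\phi_\beta(0)=0$. Since the chain is killed at most once,

$$
\mathbb E\sum_k(\gamma\kappa_{i_k}+\lambda_{i_k})\le1. \tag{3.10}
$$

Next we estimate $\Psi_k$. By (3.7), $\operatorname{Re}p_i\ge1$ on the unit circle, and hence on the closed disc. On the circle we also have $|\phi_\beta|\ge1$, $|p_i|\le4$ and

$$
|p_i|^2-|\phi_\beta|^2=4(1-3b_i)t+8b_it^2+2(b_i-\beta)(1+b_i+\beta)t\ \ge\ 2(\tfrac13-\beta)t .
$$

Thus Lemma 1 applies to the coefficients of $\Psi_k$, with

$$
s=1,\qquad\sigma^2=k,\qquad\rho=1/\phi_\beta,\qquad\Theta=\sum_{l\le k}\log(\phi_\beta/p_{i_l}).
$$

Its constants depend only on $\beta$. The means $\mu_k=\sum_{l\le k}(2-\beta-b_{i_l})$ have increments at least $4/3$, so Lemma 2 applies as well. We obtain constants $C_1\ge1$ and $k_0$, depending only on $\beta$, such that the following hold along every path.

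- For each $n$, the absolute values of the coefficients of $\zeta^n$ in $\Psi_1,\Psi_2,\dots$ sum to at most $C_1$.
- The number $\frac12\|\Psi_k\|_1+3\|(1-\zeta)\Psi_k\|_1$ is at most $C_1$ for all $k$, and at most $2/3$ for $k>k_0$.

Suppose that $\|u^j\|_\infty\le R$ for $j\le n$. Then $\|h^j\|_\infty\le R/2$ and $\|r^j\|_\infty\le3R$ for $j\le n$. Consider the coefficient of $\zeta^n$ in (3.9). The terms $q_{i_k}$ contribute at most $4C_1$. By (3.10), the labels contribute at most $2C_1$, and the remaining terms at most $(\frac23+\gamma k_0C_1)R$. Hence

$$
\|u^{n+1}\|_\infty\le6C_1+(\tfrac23+\gamma k_0C_1)R .
$$

Choose $R=24C_1$. Then choose $\tau_0\le1/20$ so that $\gamma k_0C_1\le1/12$ and $R\le R_\tau$ for $\tau\le\tau_0$. The right-hand side is now at most $R$. Induction and Proposition 1 finish the proof. ∎

### 3.4 Several damped Jacobi sweeps

For several sweeps we combine a kernel estimate with the margin $\varrho(0)<0.92$ in Lemma 3.

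**Theorem 3.** *There is an absolute constant $c_*>0$ such that the method with $s$ damped Jacobi sweeps and $0\le\beta\le c_*/s$ is uniformly convergent.*

*Proof.* We take $c_*\le1/10$ and decrease it below. With $J=(I+P)/2$ and $g^n=KB^n+\lambda\ell$, the iteration reads

$$
u^{n+1}=J^sy^n+\frac12\sum_{l=1}^{s}J^{l-1}g^n .
$$

Let $\pi_{j,k}=2^{-j}\binom{j-1}{k-1}$ and $\psi(\xi)=\xi/(2-\xi)$. Then $\frac12J^{j-1}=\sum_k\pi_{j,k}P^{k-1}$, and $\sum_j\pi_{j,k}\xi^j=\psi(\xi)^k$ for $|\xi|<2$. Using (3.6) and expanding $(I-\phi_\beta J^s)^{-1}$, we obtain

$$
\hat u=\sum_{k\ge1}P^{k-1}\Big(\Psi_k\sum_{n\ge0}g^n\zeta^n+2(1-\beta\zeta)\Psi_{k,1}J^su^0\Big), \tag{3.11}
$$

where now

$$
\Psi_k=\sum_{l=1}^s\Psi_{k,l},\qquad\Psi_{k,l}=\sum_{j\ge0}\pi_{sj+l,k}\,\phi_\beta^{\,j}.
$$

On the unit circle, averaging over roots of unity gives

$$
\Psi_{k,l}=\frac1s\sum_{\xi^s=\phi_\beta}\xi^{-l}\psi(\xi)^k .
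$$

For $\zeta=e^{\mathrm i\theta}$, these roots are $\xi(\theta+2\pi j)$, $0\le j<s$, where

$$
\log\xi(\theta)=\frac1s\big(\mathrm i\theta+\log(1+\beta-\beta e^{\mathrm i\theta})\big).
$$

Therefore the coefficients of $\Psi_k$ are the numbers $a_n$ of Lemma 1 with $\Theta=k\log\psi(\xi)$ and $\rho=\frac1s\sum_{l=1}^s\xi^{-l}$. Those of $s\Psi_{k,1}$ correspond to the same $\Theta$ and to $\rho=\xi^{-1}$.

We check the hypotheses of Lemma 1 with $\sigma=\sqrt k/s$, for $k\ge s^2$. We have $1\le|\xi|\le1.2$. The first derivative of $\log\xi$ is $O(1/s)$, and the next two are $O(\beta/s)=O(1/s^2)$. This gives the bounds on $\rho$, $\Theta''$ and $\Theta'''$ with absolute constants. Furthermore,

$$
\log|\xi|\le\frac{\beta\theta^2}{s},\qquad\Big|\arg\xi-\frac\theta s\Big|\le\frac{\beta|\theta|}s .
$$

Hence there is an absolute $c>0$ such that, for $|\theta|\le\pi s$ and $c_*\le c/4$,

$$
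1-\operatorname{Re}\xi=|\xi|(1-\cos\arg\xi)-(|\xi|-1)\ge\frac{c\theta^2}{s^2}-\frac{2\beta\theta^2}{s}\ge\frac{c\theta^2}{2s^2}.
$$

Since $|\psi(\xi)|^{-2}=1+4(1-\operatorname{Re}\xi)/|\xi|^2$, the required bound on $\operatorname{Re}\Theta$ follows.

Lemma 1 now gives an absolute $\sigma_0\ge1$ such that $\|\Psi_k\|_1\le1.05$ for $k\ge\sigma_0^2s^2$. For smaller $k$, we use $\|\phi_\beta\|_1=1+2\beta$ to get

$$
\|\Psi_k\|_1\le\psi\big((1+2\beta)^{1/s}\big)^k\le e^{Ck\beta/s}\le e^{C\sigma_0^2c_*},
$$

with $C$ absolute. After decreasing $c_*$, we have $\|\Psi_k\|_1\le1.05$ for every $k$.

For $k\ge s^2$, we have $\mu=2(1-\beta)k/s$. By (2.1), the coefficient of $\zeta^n$ in $\Psi_{k,1}$ has absolute value at most

$$
\frac{C'\sqrt k}{k+(sn-2(1-\beta)k)^2}.
$$

Lemma 2 bounds the sum over these $k$, and there are only finitely many other $k$. So the part of (3.11) containing $u^0$ has coefficients bounded by a constant $C_s$ that is independent of the graph and of $\tau$.

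Finally, $\kappa+\lambda=(I-P)\mathbf 1$ implies $\sum_kP^{k-1}(\kappa+\lambda)\le\mathbf 1$. We conclude from (3.11) that

$$
\|u^{n+1}\|_\infty\le C_s+1.05\max\Big\{1,\max_{j\le n}\|B^j\|_\infty\Big\}.
$$

Let $\tau\le1/20$ be so small that $\varrho(\tau)\le0.93$ and $C_s\le0.02R_\tau$. Lemma 3 and induction give $\|u^n\|_\infty\le R_\tau$ for all $n$, and Proposition 1 applies. ∎

## 4 Preconditioned sweeps on trees and counterexamples

We first describe a tree on which the sweeps act linearly away from the root. The linear part amplifies the initial data, and the cubic term at the root turns this amplification into divergence.

### 4.1 The limit system

Fix $\epsilon,\delta t>0$ and let $\Lambda=0$. Consider the rooted tree with unit weights and levels $0,\dots,j_*$, in which the root has one child and each vertex on levels $1,\dots,j_*-1$ has $m$ children. Number the vertices on even levels before those on odd levels. All three sweeps preserve vectors that are constant on each level. From now on, subscripts denote levels. In these coordinates,

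$$
u^{n+1}=Gy^n+SB^n,\qquad G,S\ge0,\quad(G+S)\mathbf 1=\mathbf 1. \tag{4.1}
$$

As $m\to\infty$, the updates (3.1) on levels $j<j_*$ tend to

$$
v_0\leftarrow(1-\kappa_0)v_1+\kappa_0B_0^n,\qquad v_j\leftarrow v_{j+1}\quad(j\ge1),\qquad\kappa_0=\big(1+\tfrac43\epsilon\,\delta t\big)^{-1}. \tag{4.2}
$$

The *limit system* is the algorithm that uses (4.2) on all levels $j\ge0$. We always take its initial values in $[-1,1]$.

In the limit system, the levels $j\ge1$ evolve linearly and independently of the root. The root value $x_n=u_0^n$ satisfies

$$
x_{n+1}=b_1x_n-b_2x_{n-1}-a(2x_n^3-x_{n-1}^3)+\mathcal I_n,\qquad\mathcal I_n=\sum_{j\ge1}G_{0j}y_j^n . \tag{4.3}
$$

Here $a=\frac23\tau c_0$, where $c_0\in[\kappa_0/2,1)$ is the limit of $S_{00}$. The coefficients $b_1,b_2\ge0$ depend on $n$ only through $\beta_n$, and $b_1+b_2\le5+2\tau$. By induction,

$$
|\mathcal I_n|,\ \sup_{j\ge1}|u_j^{n+1}|\ \le\ \prod_{l=1}^n(1+2\beta_l)\le3^n. \tag{4.4}
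$$

The limit system can be approximated by finite trees over any finite time. Indeed, the values on levels $0$ and $1$ up to time $n$ depend on finitely many initial values. Set all other initial values to zero, and choose $j_*$ so large that the last two levels start at zero. For $m=\infty$, these two levels read only each other and remain zero. By continuity, the first $n$ iterates on the tree converge to those of the limit system as $m\to\infty$.

**Lemma 4.** *There is $A>0$, depending only on $\tau$ and $c_0$, with the following property. Suppose that a solution of the limit system satisfies, for some $n$ and some $Z\ge1$,*

$$
|x_n|\ge\max\{|x_{n-1}|,AZ^{1/3}\},\qquad|\mathcal I_k|\le3^{k-n}Z\quad\text{for all }k\ge n. \tag{4.5}
$$

*Then there are a finite tree and an initial vector with $\|u^0\|_\infty\le1$ for which $\|u^k\|_\infty\to\infty$.*

*Proof.* For large $A$, (4.3) and (4.5) give

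$$
|x_{n+1}|\ge a|x_n|^3-(5+2\tau)|x_n|-Z\ge\frac a2|x_n|^3\ge4|x_n|.
$$

Thus (4.5) holds with $n+1$ and $3Z$ in place of $n$ and $Z$. By induction, $|x_k|/3^k\to\infty$ and $x_{k-1}/x_k\to0$.

Let $\vartheta=\sqrt{c_0/28}$ and $\tau'=2\tau/3$. On a finite tree with $S_{00}\ge c_0/2$ and $S_{j0}\le\vartheta^3$ for $j\ge1$, consider the conditions

$$
X:=|u_0^k|\ge X_0,\qquad\max_{j\ge1}|u_j^k|\le\vartheta X,\qquad\|u^{k-1}\|_\infty\le\vartheta X. \tag{4.6}
$$

Let $X_0$ be large, depending only on $\tau$ and $c_0$. Then (4.6) implies $\tau'X^3\le|B_0^k|\le3\tau'X^3$. It also implies that all entries of $y^k$, and all other entries of $B^k$, are bounded by $4\vartheta^3\tau'X^3$. By (4.1),

$$
|u_0^{k+1}|\ge\Big(\frac{c_0}2-4\vartheta^3\Big)\tau'X^3\ge\frac{c_0}4\tau'X^3\ge\frac X\vartheta,
$$

and

$$
|u_j^{k+1}|\le7\vartheta^3\tau'X^3\le\vartheta|u_0^{k+1}|\qquad(j\ge1).
$$

So (4.6) propagates, whatever the later parameters $\beta_k\in[0,1]$ are, and it forces $|u_0^k|\to\infty$.

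Choose $k$ with $|x_k|>X_0$ and $\vartheta|x_k|>\max\{3^k,|x_{k-1}|\}$, and approximate the limit system up to time $k$ as described above. The bound (4.4) also holds for the truncated initial values. Hence (4.6) holds on the tree for large $m$. The conditions on $S$ hold for large $m$ too, since $S_{00}\to c_0$ and $S_{j0}\to0$ for $j\ge1$. ∎

### 4.2 Jacobi and symmetric Gauss–Seidel sweeps

**Theorem 4.** *Let $s\ge1$ and $\sum_n\beta_n=\infty$. The methods with $s$ Jacobi sweeps and with $s$ SGS sweeps blow up.*

*Proof.* Put $(j_0,p)=(s,s)$ for Jacobi and $(j_0,p)=(2s+1,2s)$ for SGS. By (4.2),

$$
\mathcal I_k=(1-\kappa_0)y_{j_0}^k,\qquad u_j^{k+1}=y_{j+p}^k\quad\text{for }j\in\{j_0,j_0+p,j_0+2p,\dots\}.
$$

Let $u^0$ be the indicator of level $j_0+pn$, and put $\Pi_k=\prod_{l=1}^k(1+\beta_l)$. By induction on $k\le n$, the vector $y^k$ equals $\Pi_k$ on level $j_0+p(n-k)$ and vanishes on the earlier levels of the progression. Therefore

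$$
x_0=\dots=x_n=0,\qquad x_{n+1}=(1-\kappa_0)\Pi_n .
$$

Since $1+2\beta_l\le(1+\beta_l)^2$, (4.4) gives $|\mathcal I_k|\le3^{k-n}\Pi_n^2$ for $k\ge n$. By hypothesis, $\Pi_n\to\infty$. For large $n$, condition (4.5) therefore holds at time $n+1$ with $Z=3\Pi_n^2$, and Lemma 4 applies. ∎

**Remark 3.** Theorem 4 covers the five Jacobi sweeps used in [14], with any positive constant parameter or any nonzero periodic schedule. The adaptive restart of [14], triggered by $\langle y^{n-1}-u^n,d^n\rangle>0$, does not prevent divergence either. To see this, take the tree constructed for the unrestarted FISTA parameters, and add isolated vertices with a small positive initial value. The linearized iteration at such a vertex is

$$
d^{n+1}=\big(\tfrac13+\tfrac{2\tau}3\big)d^n+\tfrac{2\tau}3u^n .
$$

So, for a small enough initial value, its increments are positive and strictly increasing for any prescribed number of steps. Each added vertex then contributes $(\beta_{n-1}d^{n-1}-d^n)d^n<0$ to the test. With enough of them, no restart occurs before (4.6) is reached, and later restarts do not affect the propagation of (4.6).

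### 4.3 Damped Jacobi sweeps

With damping, the amplified signal reaches the root gradually. We must then exclude the possibility that the cubic term in (4.3) balances it forever.

**Theorem 5.** *Consider $s$ damped Jacobi sweeps with $\beta_n\equiv\beta<1$.*

*(i) If $\beta>\beta^*(s)$, the method blows up.*

*(ii) If $\beta=\beta^*(s)$, then for all $\epsilon,\delta t>0$, the supremum of $\|u^n\|_\infty$ over all $n$, all finite trees and all $\|u^0\|_\infty\le1$ is infinite.*

*Proof.* Let $(\Sigma v)_j=v_{j+1}$. In the limit system,

$$
u_j^{n+1}=2^{-s}\big((I+\Sigma)^sy^n\big)_j\quad(j\ge1),\qquad\mathcal I_n=c_1\sum_{l=0}^{s-1}\big((I+\Sigma)^ly^n\big)_1, \tag{4.7}
$$

where $c_1=2^{-s}(1-\kappa_0)$. The initial values $e^{\mathrm i(j-1)\theta}$, $j\ge1$, evolve into $\alpha_n(\theta)e^{\mathrm i(j-1)\theta}$, with

$$
\alpha_{n+1}=q\big((1+\beta)\alpha_n-\beta\alpha_{n-1}\big),\qquad\alpha_{-1}=\alpha_0=1,\qquad q=\Big(\frac{1+e^{\mathrm i\theta}}2\Big)^s .
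$$

At $\theta=0$ the characteristic roots are $1$ and $\beta$. Let $z(\theta)$ be the root near $1$. As $\theta\to0$, we have, uniformly in $n\ge0$,

$$
\alpha_n=c(\theta)z^n+o(1),\qquad c(\theta)\to1. \tag{4.8}
$$

Put $\omega=\log z$ and $t=s\theta/2$. The characteristic equation is $\log q=\omega-\log(1+\beta-\beta e^{-\omega})$. Its expansion is

$$
\mathrm it-\frac{t^2}{2s}+O(t^4)=(1-\beta)\omega+\frac{\beta(1+\beta)}2\omega^2-\frac{\beta(1+\beta)(1+2\beta)}6\omega^3+O(\omega^4), \tag{4.9}
$$

and hence

$$
\omega=\frac{\mathrm it}{1-\beta}+\frac{t^2}{2(1-\beta)}\Big(\frac{\beta(1+\beta)}{(1-\beta)^2}-\frac1s\Big)+O(t^3). \tag{4.10}
$$

The bracket is increasing in $\beta$ and vanishes at $\beta^*(s)$.

*Proof of (ii).* If $\beta=\beta^*(s)$, then (4.9) gives $\omega=\mathrm i\nu_1\theta+\mathrm i\nu_3\theta^3+O(\theta^4)$, with $\nu_1,\nu_3$ real and $\nu_3\ne0$. By (4.8),

$$
\alpha_n(n^{-1/3}x)\,e^{-\mathrm i\nu_1n^{2/3}x}\to e^{\mathrm i\nu_3x^3}\qquad\text{for every }x\in\mathbb R .
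$$

The left-hand side is the Fourier transform of a discrete real measure. Its total variation equals the supremum of $|u_1^n|$ over all initial values in $[-1,1]$. If these suprema were bounded in $n$, weak-$*$ compactness would make $e^{\mathrm i\nu_3x^3}$ the Fourier transform of a finite measure. This is impossible, because that function is not uniformly continuous. Approximation by finite trees proves (ii).

*Proof of (i).* By (4.10), we can fix a small $\theta\neq0$ such that $1<|z|<3$ and $\arg z\in\pi\mathbb Q$. We use the initial values

$$
u_0^0=x_0\in[-1,1],\qquad u_j^0=\tfrac12\cos\big(\theta_0+(j-1)\theta\big)+\chi(-1)^{j-1}\quad(j\ge1),\qquad|\chi|\le\tfrac12 .
$$

The operator $I+\Sigma$ annihilates the alternating vector. By (4.7), the parameter $\chi$ adds $c_1\chi$ to $\mathcal I_0$ and $-\beta c_1\chi$ to $\mathcal I_1$, and it does not affect $\mathcal I_n$ for $n\ge2$. By (4.7) and (4.8),

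$$
\mathcal I_n=\operatorname{Re}(\Gamma e^{\mathrm i\theta_0}z^n)+O(1),\qquad\Gamma\ne0 .
$$

Put $\Gamma'=\Gamma e^{\mathrm i\theta_0}/(a(2-z^{-1}))$. The sequence $z^n/|z|^n$ takes finitely many values. We can therefore fix $\theta_0$ so that $|\operatorname{Re}(\Gamma'z^n)|/|z|^n$ is bounded away from zero.

For $C\in\mathbb N$, let $\Omega_C$ be the compact set of pairs $(x_0,\chi)$ such that $|x_n|\le C|z|^{n/3}$ for all $n\ge0$. We claim that $\Omega_C$ has Lebesgue measure zero.

On $\Omega_C$, equation (4.3) gives $2x_n^3-x_{n-1}^3=\mathcal I_n/a+O(|z|^{n/3})$. Solving this linear recursion for $x_n^3$, we find

$$
x_n^3=\operatorname{Re}(\Gamma'z^n)+O(|z|^{n/3}),
$$

uniformly on $\Omega_C$. Thus $x_n^2$ is comparable to $|z|^{2n/3}$ for large $n$.

Let $x_n,x_n'$ be two orbits from $\Omega_C$, and put $\Delta_n=x_n-x_n'$. We subtract the two recursions (4.3) and use $x^2+xx'+x'^2\ge\frac34x^2$. This gives constants $c',C'>0$ and $n_0\ge2$, independent of the two orbits, such that

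$$
|\Delta_{n+1}|\ge|z|^{2n/3}\big(2c'|\Delta_n|-C'|\Delta_{n-1}|\big)\qquad(n\ge n_0).
$$

Increase $n_0$ so that $c'^2|z|^{2n_0/3}\ge C'$. If $\Delta_{n_0-1}=0$, induction gives $|\Delta_{n+1}|\ge c'|z|^{2n/3}|\Delta_n|$ for all $n\ge n_0$. Since $|\Delta_n|\le2C|z|^{n/3}$, this forces $\Delta_{n_0}=0$. The image of $\Omega_C$ under the map $(x_0,\chi)\mapsto(x_{n_0-1},x_{n_0})$ is therefore a compact set that meets each vertical line at most once. By Fubini's theorem, it has measure zero.

This map is a composition of the following polynomial maps of the plane.

- The map $(x_0,\chi)\mapsto(x_0,x_1)$ has Jacobian $c_1$.
- The map $(x_0,x_1)\mapsto(x_1,x_2)$ is obtained by eliminating $\chi$. For fixed $x_1$, the value $x_2$ is a cubic in $x_0$ with leading coefficient $a(1-\beta)\ne0$.
- For $n\ge2$, the map $(x_{n-1},x_n)\mapsto(x_n,x_{n+1})$ has Jacobian $b_2-3ax_{n-1}^2$.

Each of them is a local diffeomorphism outside a null set, so the preimage of a null set is null. This proves the claim.

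Choose $(x_0,\chi)$ outside $\bigcup_C\Omega_C$. Then $|x_n||z|^{-n/3}$ is unbounded. Let $C_0\ge1$ satisfy $|\mathcal I_k|\le C_0|z|^k$ for all $k$. At a time $n$ when $|x_n||z|^{-n/3}$ attains a sufficiently large new maximum, (4.5) holds with $Z=C_0|z|^n$. Lemma 4 proves (i). ∎

**Remark 4.** Truncating the potential as in [13] restores convergence of the feasible methods for small steps, by [14]. It does not restore a graph-independent bound on the iterates. In Theorems 4 and 5, the unbounded amplification already occurs on the levels $j\ge1$ of the limit system, where $f$ does not appear.

## 5 Conclusion

For the double-well potential, the preconditioner and the extrapolation in (1.2) cannot be chosen independently if one step size is to serve all graphs. Theorems 1 and 4 characterize uniform convergence for SGS sweeps and for an even number of Jacobi sweeps by the condition $\sum\beta_n<\infty$. Theorems 2 and 5 give the exact condition $\beta<1/3$ for one damped sweep.

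For $s\ge2$ damped sweeps, we have determined the order $1/s$ of the threshold but not its exact value. At $\beta=\beta^*(s)$ we have shown only that no uniform bound exists, and whether an individual orbit can diverge for small steps remains open. The counterexamples use trees of high degree, so they do not imply divergence on the pixel graphs tested in [14]. It would be useful to know which geometric conditions on a family of graphs allow a common step size for every $\beta<1$.
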